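\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Prescribed-time stabilization with approximate kernels]{Prescribed-time stabilization with approximate kernels: a maximum-principle proof for a class of blow-up gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the prescribed-time backstepping feedback for a reaction--diffusion equation when its kernel is replaced by an approximation, such as the output of a neural operator. Lyu, Biccari and Wang state that stabilization survives every sufficiently small uniform error. We show that their hypotheses allow a gain for which even the exact kernel fails, and we prove a corrected statement by the maximum principle with one explicit supersolution. We assume that the gain is $a(T-t)^{-2}$ with $a>1/(4\theta)$, where $\theta$ is the diffusivity, or that it satisfies an analyticity condition met by $a(T-t)^{-p}$ for all $p>2$. The reaction coefficient is of Gevrey order less than two in time, or of order two with constant less than $4\theta$. Under these assumptions the state tends to zero uniformly for every bounded kernel error, however large. The proof uses no Lyapunov functional or trace inequality, and all the kernel estimates it needs are proved here. The threshold $1/(4\theta)$ cannot be lowered.
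\end{abstract}

\maketitle

\section{Introduction}

Backstepping stabilizes a parabolic equation from the boundary by mapping it, through a Volterra transformation, to a damped heat equation \cite{SK,MK}. When the damping gain $c(t)$ blows up suitably at a time $T$, the feedback brings the state to rest at that time. Coron and Nguyen \cite{CN} achieved this with piecewise constant gains, and Espitia, Polyakov, Efimov and Perruquetti \cite{EPEP} with gains proportional to $(T-t)^{-2}$. Reaction coefficients depending on space and time are considered in \cite{Bao}.

For such coefficients the kernel of the transformation has to be computed numerically. The resulting error need not vanish as $t\to T$, while the transformation degenerates. Our purpose is to give an elementary proof that, for a class of gains containing the usual ones, this error does not destroy the convergence.

\subsection{Kernel errors in prescribed-time backstepping}

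Neural operators (NOs) have been used to approximate stationary kernels in \cite{BSK,KBS}. Vazquez and Krstic \cite{VK} keep the exact transformation in the analysis, so that the error appears only in a boundary condition of the target system. For Dirichlet actuation they then use an $H^1$ Lyapunov functional. Lyu, Biccari and Wang \cite[Theorem 2]{LBW} state the prescribed-time counterpart: if $c$ is smooth and positive with $\int_0^Tc=\infty$, then every sufficiently accurate approximate kernel drives the state to zero at time $T$. We know of no other proof of that statement than theirs.

Their proof combines an $L^2$ Lyapunov functional, a trace inequality, a parabolic regularity estimate, and bounds on the direct and inverse kernels that are uniform in time \cite[(2.10), (2.14)]{LBW}. These bounds cannot hold. At $x=y=1$ both kernels equal $-\frac1{2\theta}\int_0^1(\lambda+c)\,dx$, where the reaction coefficient $\lambda$ is bounded and $c$ is not. The statement itself fails for $c(t)=1/(T-t)$, as Section~\ref{sec:counter} shows. It therefore cannot be proved as printed, and we add the hypotheses of Definition~\ref{def:adm}.

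Our argument is the following. The damping confines a boundary error to a layer of width $c^{-1/2}$. The inverse transformation amplifies such a layer by a factor $O(c^{1/4})$. A kernel error $\epsilon$ therefore closes a loop of gain $O(\epsilon c^{-1/4})$, which tends to zero, and the maximum principle finishes the proof.

Several ingredients come from earlier work. The maximum principle was applied to nonlocal boundary conditions of gain less than one in \cite{Day,Friedman,Kawohl}. Sup-norm estimates for boundary disturbances appear in \cite{KK} with spatial weights, and in \cite{ZZ} together with fixed-time control. Lemma~\ref{lem:regular} follows the successive approximations of \cite{Colton,MK}. The integral in Lemma~\ref{lem:singular} is Cauchy's form of a series of the type found in \cite{SK}, and for quadratic gains it is a Bessel kernel as in \cite{EPEP}. For constant gains, the fact that the inverse kernel obeys much better bounds than the direct one is used in \cite{CN}. What we add is the estimate of the inverse transformation on a boundary layer, and the matching supersolution.

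\subsection{Contributions and organization}

We obtain the following results.
\begin{itemize}
\item For the coefficients and gains of Definition~\ref{def:adm}, the conclusion of \cite[Theorem 2]{LBW} holds in the uniform norm, with no smallness condition on the error (Theorem~\ref{th:main}). If the kernel bounds of \cite{LBW} are granted, our proof reduces to a few lines (Remark~\ref{rem:short}). Lemmas~\ref{lem:regular}--\ref{lem:inverse} replace those bounds by a valid one.
\item For the same data, the same supersolution treats a bounded additive error in the feedback law (Theorem~\ref{th:full}).
\item Neither of the two added hypotheses can simply be dropped. For $\lambda=0$, our results decide whether the state tends to zero in $L^2$ for every gain $a(T-t)^{-p}$ with $p\ge1$, except $p=2$, $a=1/(4\theta)$.
\end{itemize}

Section~\ref{sec:problem} describes the design and the hypotheses. Section~\ref{sec:main} estimates the inverse transformation and proves the main theorem. Section~\ref{sec:full} deals with additive errors. Section~\ref{sec:examples} contains the counterexamples, on which the main proof does not depend, and Section~\ref{sec:conclusions} lists open problems.

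\textbf{Notation:} We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$ and set $\Omega=\{0\le y\le x\le1\}$. The Volterra operator with kernel $m$ is $f\mapsto f(x)+\int_0^xm(x,y,t)f(y)\,dy$. For continuous $m$ it is invertible on $C[0,1]$, and it preserves the value at $x=0$. Constants $C$ are independent of $x$, $t$ and the solution.

\section{Problem formulation}\label{sec:problem}

Given $\theta,q,T>0$ and $v_0\in L^2(0,1)$, the plant on $(0,1)\times(0,T)$ is
\begin{equation}\label{eq:plant}
v_t=\theta v_{xx}+\lambda(x,t)v,\qquad v_x(0,t)=qv(0,t),\qquad v(1,t)=U(t),\qquad v(\cdot,0)=v_0 .
\end{equation}
A \emph{gain} is a positive function $c\in C^\infty([0,T))$ such that
\[
\zeta(t):=\exp\Big(-\int_0^tc(s)\,ds\Big)\longrightarrow0\qquad\text{as }t\to T .
\]
The backstepping transformation is $Kv=v-\int_0^xk(x,y,t)v(y,t)\,dy$, where
\begin{equation}\label{eq:kernel}
\begin{cases}
k_t=\theta(k_{xx}-k_{yy})-\big(\lambda(y,t)+c(t)\big)k,\\
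k_y(x,0,t)=qk(x,0,t),\qquad k(x,x,t)=-\frac1{2\theta}\int_0^x\big(\lambda(y,t)+c(t)\big)\,dy .
\end{cases}
\end{equation}
We allow any solution $k\in C^1(\Omega\times[0,T))$, the differential equation being understood in distributions. The kernel is part of the data of the problem. One exists, for instance, if $\lambda+c$ is of Gevrey order less than two in $t$ on compact subintervals of $[0,T)$ \cite{MK}. We assume no bound on $k$.

The implemented feedback is
\begin{equation}\label{eq:control}
U(t)=\int_0^1\hat k(1,y,t)v(y,t)\,dy,\qquad\text{where}\quad|\hat k(1,y,t)-k(1,y,t)|\le\epsilon
\end{equation}
and $\hat k(1,\cdot,\cdot)$ is continuous on $[0,1]\times[0,T)$. An NO approximation of accuracy $\epsilon$ in the sense of \cite{LBW} has these properties, and we use nothing else about it. The goal is
\begin{equation}\label{eq:goal}
\lim_{t\to T}v(x,t)=0\qquad\text{for all }x\in(0,1).
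\end{equation}

\begin{definition}\label{def:adm}
A coefficient $\lambda\in C^\infty([0,T);C[0,1])$ is admissible if, for some $B>0$ and $0<D<4\theta$,
\[
|\partial_t^j\lambda(x,t)|\le BD^j(j!)^2\qquad\text{for all }j\ge0,\ x\in[0,1],\ t\in[0,T).
\]
A gain $c$ is admissible, with index $\delta\in(0,2)$, in either of the following cases.
\begin{itemize}
\item[(a)] For every $t$ close to $T$, $c$ extends holomorphically to the closed disc $|s-t|\le(4\theta c(t))^{-1/2}$, and $|c(s)-c(t)|\le\delta c(t)$ on this disc.
\item[(b)] $c(t)=a(T-t)^{-2}$ with $a>1/(4\theta)$, and $\delta=(a\theta)^{-1/2}$.
\end{itemize}
\end{definition}

Every coefficient of Gevrey order $\alpha<2$ on $(0,T)$ is admissible, because $(j!)^{\alpha-2}$ decays faster than any geometric sequence. Case (a) contains $a(T-t)^{-p}$ for all $a>0$ and $p>2$, with any $\delta$, because the radius of the disc is then $o(T-t)$.

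Using $\theta t$ as the time variable preserves admissibility, $\delta$ and $\zeta$. \emph{We therefore take $\theta=1$ in the rest of this section, in all lemmas and in all proofs.} In case (a), Schwarz's lemma gives
\begin{equation}\label{eq:schwarz}
|c(t+h)-c(t)|\le2\delta c(t)^{3/2}|h|\qquad\text{for }|h|\le(4c(t))^{-1/2}.
\end{equation}
Moreover the disc cannot contain $T$, since $c$ is unbounded. Hence
\begin{equation}\label{eq:c}
c(t)\to\infty\qquad\text{and}\qquad(\sqrt c\,)'\le\delta c\quad\text{near }T .
\end{equation}
In case (b), \eqref{eq:c} is immediate.

On an open time interval $I$, let $S(\mu,r)$ be the set of continuous functions $f$ on $[0,1]\times I$, with $f_t,f_{xx}\in L^2_{\rm loc}([0,1)\times I)$, such that
\[
f_t=f_{xx}+\mu f,\qquad f_x(0,t)=rf(0,t).
\]
We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Well-posedness.} The closed loop \eqref{eq:plant}, \eqref{eq:control} has a unique solution in $C([0,T);L^2)\cap S(\lambda,q)$, and $\|v(\cdot,t)\|_\infty\le C\|v_0\|_2$ on each compact subinterval of $(0,T)$. Indeed, the response to a continuous input $U$ over a time $s$ has $L^1$ norm $O(\sqrt s)\sup|U|$. As $\hat k(1,\cdot,\cdot)$ is bounded away from $t=T$, the feedback relation is solved by contraction on successive short intervals.
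\item[(F2)] \emph{Maximum principle.} Let $w\in S(-c,q)$, and let $\Psi\ge0$ be smooth on $[0,1]\times[t_0,t_1]$ with $\Psi_t-\Psi_{xx}+c\Psi\ge0$ and $\Psi_x(0,t)=0$. If $|w|\le\Psi$ for $t=t_0$ and for $x=1$, then $|w|\le\Psi$ on the whole rectangle. This uses $q>0$.
\item[(F3)] \emph{Unique continuation.} If $w\in S(-c,q)$ and $w(0,\cdot)=0$, then $w=0$. Indeed, $w/\zeta$ extended by zero to $x<0$ solves the heat equation, so it is analytic in $x$.
\end{itemize}

We also record the computation behind every backstepping design.

\begin{lemma}\label{lem:volterra}
Let $\mu_1,\mu_2$ be continuous, and let $m\in C^1(\Omega\times I)$ satisfy
\[
\begin{cases}
m_t=m_{xx}-m_{yy}+\big(\mu_2(x,t)-\mu_1(y,t)\big)m\quad\text{in distributions},\\
m_y(x,0,t)=r_1m(x,0,t),\qquad m(x,x,t)=r_2-r_1-\frac12\int_0^x(\mu_2-\mu_1)(y,t)\,dy .
\end{cases}
\]
Then the Volterra operator $M$ with kernel $m$ maps $S(\mu_1,r_1)$ into $S(\mu_2,r_2)$.
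\end{lemma}

\begin{proof}
Let $f\in S(\mu_1,r_1)$, and omit $t$ from the notation. For any smooth kernel, two integrations by parts give
\begin{align*}
(\partial_t-\partial_x^2-\mu_2)Mf={}&\int_0^x\big[m_t-m_{xx}+m_{yy}-(\mu_2(x)-\mu_1(y))m\big]f(y)\,dy\\
&-\Big[2\frac{d}{dx}m(x,x)+\mu_2-\mu_1\Big]f(x)+\big[m_y(x,0)-r_1m(x,0)\big]f(0).
\end{align*}
By dilating $\Omega$ slightly and mollifying, the identity extends to $C^1$ kernels for which $m_{xx}-m_{yy}$ is continuous. For our $m$ the three brackets vanish. Finally, $(Mf)_x(0)=(r_1+m(0,0))f(0)=r_2(Mf)(0)$.
\end{proof}

In particular $K$ maps $S(\lambda,q)$ into $S(-c,q)$, and $Qf:=f+q\int_0^xf\,dy$ maps $S(-c,0)$ into $S(-c,q)$. The inverse $Q^{-1}$ has the bounded kernel $-qe^{-q(x-y)}$.

\section{The inverse transformation and the approximate kernel}\label{sec:main}

We return from the target system to the plant by way of the plain heat equation $S(0,0)$. This separates a bounded factor, which carries $\lambda$, from an explicit factor, which carries $c$.

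\begin{lemma}\label{lem:regular}
If $\lambda$ is admissible, there is a Volterra operator $L_\lambda:S(0,0)\to S(\lambda,q)$ whose kernel is bounded on $\Omega\times(0,T)$.
\end{lemma}

\begin{proof}
Put $x=\xi+\eta$ and $y=\xi-\eta$, with $\xi,\eta\ge0$ and $\xi+\eta\le1$. Define
\[
m_0=q-\frac12\int_0^\xi\lambda(s,t)\,ds-\frac12\int_0^\eta\lambda(s,t)\,ds,\qquad
m_{n+1}=\int_0^\xi\!\!\int_0^\eta\big(\partial_t-\lambda(\xi'+\eta',t)\big)m_n\,d\eta'd\xi' .
\]
Let $[f]_N=\max_{j\le N}\sup_t|\partial_t^jf|/(D^j(j!)^2)$. Leibniz's rule and the inequality $\sum_{i=0}^j\binom ji^{-1}\le3$ give $[(\partial_t-\lambda)f]_{N-1}\le(DN^2+3B)[f]_N$. By induction on $n$,
\[
[m_n]_N\le(q+B)\frac{(\xi\eta)^n}{(n!)^2}\prod_{j=N+1}^{N+n}(Dj^2+3B)\le C\Big(\frac D4\Big)^n\binom{N+n}{n}^2,
\]
where we used $\xi\eta\le1/4$ and $\prod_{j\ge1}(1+3B/(Dj^2))<\infty$. Since $D<4$, the series $m=\sum m_n$ and its time derivative converge uniformly. Thus $m$ is bounded and $m=m_0+\int_0^\xi\!\int_0^\eta(\partial_t-\lambda)m$. It follows that $m$ is $C^1$, that $m_{xx}-m_{yy}=m_{\xi\eta}=m_t-\lambda(x,t)m$, and that $m=q-\frac12\int_0^x\lambda$ on $y=x$. By symmetry in $(\xi,\eta)$, $m_y=0$ on $y=0$. Lemma~\ref{lem:volterra} applies.
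\end{proof}

\begin{lemma}\label{lem:singular}
Let $c$ be real analytic on $I$, and write $\rho=x^2-y^2$. The kernel
\begin{equation}\label{eq:lc}
l_c(x,y,t)=\frac{x}{4\pi i}\oint\frac{\zeta(t+h)}{\zeta(t)}\,e^{\rho/(4h)}\,\frac{dh}{h^2},
\end{equation}
where the contour is a small circle about $0$, defines a Volterra operator $L_c:S(-c,0)\to S(0,0)$. If $c$ is admissible, then for $t$ near $T$ and $y<x$,
\begin{equation}\label{eq:lcbound}
|l_c(x,y,t)|\le x\sqrt{c(t)/\rho}\;e^{\delta\sqrt{c(t)}\,\rho/4}.
\end{equation}
\end{lemma}

\begin{proof}
The function $H=xh^{-2}e^{\rho/(4h)}$ satisfies $-H_h=H_{xx}-H_{yy}$. Integrating by parts in $h$ gives $(\zeta l_c)_t=(\partial_x^2-\partial_y^2)(\zeta l_c)$, that is, $\partial_tl_c=(\partial_x^2-\partial_y^2+c)l_c$. Also $l_c$ is even in $y$, and $l_c(x,x,t)=-cx/2$ by Cauchy's formula. Lemma~\ref{lem:volterra} applies.

In case (a), write $c=c(t)$ and integrate over the circle $|h|=\sqrt{\rho/(4c)}$. On it $\rho/(4h)=c\bar h$, so $\rho/(4h)-ch$ is purely imaginary. By \eqref{eq:schwarz},
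\[
\Big|\frac{\zeta(t+h)}{\zeta(t)}e^{\rho/(4h)}\Big|\le\exp\Big|\int_0^h\big(c(t+s)-c\big)\,ds\Big|\le e^{\delta c^{3/2}|h|^2}=e^{\delta\sqrt c\,\rho/4}.
\]
Multiplying by $x/(2|h|)$ gives \eqref{eq:lcbound}.

In case (b), substitute $1/h=1/\sigma+1/(T-t)$. Then $\zeta(t+h)/\zeta(t)=e^{-c\sigma}$, $dh/h^2=d\sigma/\sigma^2$ and $1/(T-t)=\delta\sqrt c$, so
\[
l_c=e^{\delta\sqrt c\,\rho/4}\,\frac{x}{4\pi i}\oint e^{\rho/(4\sigma)-c\sigma}\,\frac{d\sigma}{\sigma^2}.
\]
The circle $|\sigma|=\sqrt{\rho/(4c)}$ gives \eqref{eq:lcbound} again.
\end{proof}

For an admissible gain, fix $\nu\in(\delta/4,1/2)$ and define the boundary layer
\[
E(x,t)=e^{-\nu\sqrt{c(t)}\,(1-x^2)} .
\]
It increases in $x$, equals $1$ at $x=1$, and satisfies $\|E(\cdot,t)\|_1\le1/(\nu\sqrt{c(t)})$.

\begin{lemma}\label{lem:inverse}
Let $\lambda$ be admissible. On any interval where $c$ is real analytic, $K^{-1}=L_\lambda L_cQ^{-1}$. If $c$ is admissible, then for $t$ near $T$ and $f\in C[0,1]$,
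\begin{equation}\label{eq:key}
|f|\le E(\cdot,t)\qquad\Longrightarrow\qquad|K(t)^{-1}f|\le Cc(t)^{1/4}E(\cdot,t).
\end{equation}
\end{lemma}

\begin{proof}
For real $\omega$, let $z=\zeta(t)e^{-\omega^2t}\cos\omega x\in S(-c,0)$. Both $KL_\lambda L_cz$ and $Qz$ lie in $S(-c,q)$, and they agree at $x=0$. By (F3) they are equal. The cosines span a dense subspace of $C[0,1]$, so $KL_\lambda L_c=Q$ at each time.

Since $E$ increases in $x$, a Volterra operator with bounded kernel preserves the bound $|f|\le E$ up to a constant factor. This disposes of $L_\lambda$ and $Q^{-1}$. For $L_c$, put $\kappa=\nu-\delta/4>0$. Using \eqref{eq:lcbound}, the identity $E(y,t)=E(x,t)e^{-\nu\sqrt c\,\rho}$, and $\rho\ge s:=x(x-y)$, we get
\[
\int_0^x|l_c|\,\frac{E(y,t)}{E(x,t)}\,dy\le\sqrt c\int_0^x\frac{e^{-\kappa\sqrt c\,\rho}}{\sqrt\rho}\,x\,dy\le\sqrt c\int_0^\infty\frac{e^{-\kappa\sqrt c\,s}}{\sqrt s}\,ds=\sqrt{\frac\pi\kappa}\;c^{1/4}.
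\]
As $c\ge1$ near $T$, \eqref{eq:key} follows.
\end{proof}

\subsection{Comparison analysis under the approximate control law}

\begin{theorem}\label{th:main}
Let $\theta,q,T>0$, let $\lambda$ be admissible, let $c$ be admissible with index $\delta$, and let $k$ solve \eqref{eq:kernel}. Let $\hat k$ satisfy \eqref{eq:control} with any finite $\epsilon$. Then, for each $\beta\in(0,1-\delta^2/4)$, there is a constant $C$ such that for every $v_0\in L^2(0,1)$ the solution of \eqref{eq:plant}, \eqref{eq:control} satisfies
\[
\|v(\cdot,t)\|_\infty\le C\zeta(t)^\beta\|v_0\|_2,\qquad T/2\le t<T .
\]
In particular, \eqref{eq:goal} holds and $U(t)\to0$ as $t\to T$.
\end{theorem}

\begin{proof}
The function $w=Kv$ lies in $S(-c,q)$, and \eqref{eq:control} gives
\begin{equation}\label{eq:boundary}
|w(1,t)|=\Big|\int_0^1(\hat k-k)(1,y,t)\,v(y,t)\,dy\Big|\le\epsilon\|v(\cdot,t)\|_1 .
\end{equation}
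Choose $\nu>\delta/4$ with $\beta+4\nu^2<1$, and put $\Psi=\zeta^\beta E$. By \eqref{eq:c}, $(\sqrt c\,)'\le4\nu c$ and $c\to\infty$. Hence, for $t$ near $T$,
\begin{equation}\label{eq:super}
\begin{aligned}
\frac{\Psi_t-\Psi_{xx}+c\Psi}{\Psi}&=(1-\beta)c-\nu(\sqrt c\,)'(1-x^2)-4\nu^2cx^2-2\nu\sqrt c\\
&\ge(1-\beta-4\nu^2)c-2\nu\sqrt c\ \ge\ 0 .
\end{aligned}
\end{equation}
Fix $t_0<T$ such that \eqref{eq:key}, \eqref{eq:super} and $\epsilon C\nu^{-1}c^{-1/4}\le1/2$ hold on $[t_0,T)$, where $C$ is the constant in \eqref{eq:key}.

Given $t_1\in(t_0,T)$, let $N$ be the maximum of $|w|/\Psi$ on $[0,1]\times[t_0,t_1]$, and let $N_0$ be its maximum at $t=t_0$. On this rectangle \eqref{eq:key} gives $|v|\le CNc^{1/4}\Psi$. By \eqref{eq:boundary},
\[
|w(1,t)|\le\epsilon CNc^{1/4}\zeta^\beta\|E(\cdot,t)\|_1\le\tfrac12N\,\Psi(1,t).
\]
The maximum principle (F2) yields $N\le\max\{N_0,N/2\}$, so $N\le N_0$. Since $t_1$ is arbitrary and $N_0\le C\|v_0\|_2$ by (F1),
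\[
\|v(\cdot,t)\|_\infty\le Cc(t)^{1/4}\zeta(t)^\beta\|v_0\|_2,\qquad t_0\le t<T .
\]
Finally, $(\log c)'\le2\delta\sqrt c=o(c)$, so $c^{1/4}=O(\zeta^{-s})$ for every $s>0$. We remove this factor by running the argument with a slightly larger $\beta$. Times in $[T/2,t_0]$ are covered by (F1).
\end{proof}

\begin{remark}\label{rem:short}
To compare the two stability arguments on equal terms, grant the bound $|l|\le C$ on the kernel of $K^{-1}$ that is used in \cite{LBW}. Then Lemmas~\ref{lem:regular}--\ref{lem:inverse} are not needed, and we may take $\Psi=\zeta$ for any gain. Indeed, $|w|\le N\zeta$ implies $|v|\le(1+C)N\zeta$, so \eqref{eq:boundary} and (F2) give $N\le\max\{N_0,\epsilon(1+C)N\}$. For $\epsilon<1/(1+C)$ we conclude that $|v|\le(1+C)N_0\zeta\to0$.
\end{remark}

\section{Errors in the full feedback law $(\lambda,v)\mapsto U$}\label{sec:full}

When the whole feedback law is approximated, the error in $U$ is bounded by a constant instead of a multiple of the state. A practical stability estimate for this case is stated in \cite[Theorem 4]{LBW}. For admissible data our supersolution gives such an estimate, and it shows that the residual concentrates at the actuated end.

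\begin{theorem}\label{th:full}
Let $\lambda$ and $c$ be admissible and let $k$ solve \eqref{eq:kernel}. Let $v$ solve \eqref{eq:plant} with a continuous input such that $|U(t)-\int_0^1k(1,y,t)v(y,t)\,dy|\le\epsilon$ for all $t$. Then \eqref{eq:goal} holds, and $\limsup_{t\to T}\|v(\cdot,t)\|_2\le C\epsilon$ with $C$ independent of $v$ and $\epsilon$.
\end{theorem}

\begin{proof}
Keep the notation of the previous proof. Now $|w(1,t)|\le\epsilon$. Inequality \eqref{eq:super} also holds with $\beta=0$, so (F2) gives $|w|\le(N_0\zeta^\beta+\epsilon)E$ for $t\ge t_0$. By \eqref{eq:key}, $|v|\le C(N_0\zeta^\beta+\epsilon)c^{1/4}E$. It remains to note that $c^{1/4}\|E(\cdot,t)\|_2\le(2\nu)^{-1/2}$, and that $c^{1/4}E(x,t)\to0$ for each $x<1$.
\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

\subsection{A gain for which the exact kernel fails}\label{sec:counter}

Let $\theta=1$, $\lambda=0$ and $\hat k=k$, and let $c$ be real analytic on $[0,T)$. Then $L_\lambda=Q$. Choose $\omega>0$ with $\omega\cos\omega+q\sin\omega=0$, and put
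\begin{equation}\label{eq:mode}
f(t)=\zeta(t)e^{-\omega^2t},\qquad u=L_c(f\cos\omega x),\qquad v=Qu .
\end{equation}
By Lemma~\ref{lem:inverse}, $Kv=f(t)(\cos\omega x+\frac q\omega\sin\omega x)$, which vanishes at $x=1$. So $v$ is a closed-loop solution.

Now take $c=1/(T-t)$, which satisfies the conditions \cite[(2.8)]{LBW}. Then $\zeta=(T-t)/T$, and \eqref{eq:lc} gives $l_c=-x/(2(T-t))$. Therefore
\[
u(x,t)=\frac{e^{-\omega^2t}}{T}\Big((T-t)\cos\omega x-\frac{x\sin\omega x}{2\omega}\Big).
\]
As $t\to T$, $v$ converges uniformly to a nonzero multiple of $Q(x\sin\omega x)\not\equiv0$. Thus \eqref{eq:goal} fails although the kernel error is zero.

\subsection{The necessary growth of the gain}

The next argument is of the complex-analytic type used for lower bounds on the cost of controls, as in \cite{CG}.

\begin{proposition}\label{prop:necessary}
Let $\lambda=0$ and $\hat k=k$, and let the gain $c$ be real analytic on $[0,T)$. If $\|v(\cdot,t)\|_2\to0$ as $t\to T$ for every $v_0$, then
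\[
\liminf_{t\to T}\ (T-t)\int_0^tc(s)\,ds\ \ge\ \frac1{4\theta}.
\]
\end{proposition}

\begin{proof}
The function $u$ in \eqref{eq:mode} solves the heat equation, with $u(0,t)=f(t)$, $u_x(0,t)=0$ and $\|u(\cdot,t)\|_2\to0$. Write $\tilde g(s)=\int_0^Te^{-s(T-t)}g(t)\,dt$. We transform the equation on $[0,t_1]$, solve the resulting differential equation in $x$, and let $t_1\to T$. This gives
\[
\tilde f(s)\cos(\sqrt s\,x)=\tilde u(x,s)+e^{-sT}\int_0^x\frac{\sin(\sqrt s\,(x-y))}{\sqrt s}\,u(y,0)\,dy .
\]
Fix $b\in(0,1)$ and $\phi\in(0,\pi/2)$ with $\tan(\phi/2)>b$. On the rays $\arg s=\pm\phi$ the right side is bounded in $L^2(0,1)$, and $|\cos(\sqrt s\,x)|\ge\sinh(x\tan(\phi/2)\operatorname{Re}\sqrt s)$. Hence $\tilde f(s)e^{b\sqrt s}$ is bounded on these rays. Between them it is $O(e^{\sqrt{|s|}})$, so it is bounded for $s>0$ by the Phragm\'en--Lindel\"of principle.

Since $f$ is positive and decreasing, $\tilde f(s)\ge s^{-1}e^{-s\tau-1}f(T-\tau)$ whenever $s,\tau>0$ and $\tau+1/s\le T$. Taking $s=b^2/(4\tau^2)$ gives $\zeta(T-\tau)\le C\tau^{-2}e^{-b^2/(4\tau)}$ for small $\tau$. Take logarithms, and let $\tau\to0$ and then $b\to1$.
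\end{proof}

So Theorem~\ref{th:main} cannot be extended to $c=a(T-t)^{-p}$ with $1\le p<2$, or with $p=2$ and $a<1/(4\theta)$.

\subsection{Coefficients of Gevrey order two}

Without some restriction on $D$, there may be no kernel to approximate; compare \cite{Kannai}. Let $\theta=1$, let $c$ be analytic, and fix $t_*\in(0,T)$. Let $\lambda=e^{-1/(8(t-t_*))}$ for $t>t_*$ and $\lambda=0$ otherwise. This function is of Gevrey order two. Suppose that \eqref{eq:kernel} has a solution. Let $K_0$ be the transformation for the zero coefficient, and put $\Lambda(t)=\int_0^t\lambda$. By Lemma~\ref{lem:volterra},
\[
w=e^{\Lambda}K(1+qx)-K_0(1+qx)\in S(-c,q),\qquad w(0,t)=e^{\Lambda(t)}-1 .
\]
By (F3), $w=0$ for $t\le t_*$. Comparison with a multiple of $\sum_\pm\operatorname{erfc}\big((1\pm x)/(2\sqrt{t-t_*})\big)$ then gives $\Lambda(t)\le Ce^{-1/(4(t-t_*))}$ as $t\downarrow t_*$. This is false, since $\Lambda(t)\sim8(t-t_*)^2e^{-1/(8(t-t_*))}$.

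\subsection{The configuration simulated by Lyu, Biccari and Wang}

The experiments in \cite{LBW} use $c=2T(T-t)^{-2}$ and the unbounded coefficient $\lambda=\lambda_0(x)+T(T-t)^{-2}$, with $\lambda_0$ continuous. The function $e^{-T/(T-t)}v$ solves the closed loop with coefficient $\lambda_0$, and $k$ is also the kernel for $\lambda_0$ and the gain $3T(T-t)^{-2}$. If $8\theta T>1$, this gain is admissible and Theorem~\ref{th:main} allows some $\beta>1/3$. Hence $\|v(\cdot,t)\|_\infty\to0$ for every bounded kernel error.

\section{Conclusions and open problems}\label{sec:conclusions}

For admissible coefficients and gains, prescribed-time stabilization survives every bounded error in the feedback kernel. The proof consists of the estimate \eqref{eq:key} and one application of the maximum principle. Three questions remain.

\begin{itemize}
\item[1.] \textbf{Other gains}: we have not treated $c=1/(4\theta(T-t)^2)$. Outside the power laws there is also a gap between Definition~\ref{def:adm} and Proposition~\ref{prop:necessary}.
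\item[2.] \textbf{The Gevrey constant}: at order two some bound on $D$ is needed for a kernel to exist in general, but we have not shown that $4\theta$ is the best one.
\item[3.] \textbf{Constructing the approximation}: the accuracy \eqref{eq:control} is a hypothesis here, as it is in \cite[Theorem 2]{LBW}. Since $k$ is unbounded, universal approximation theorems on compact sets provide it only on $[0,T']$ with $T'<T$. An architecture that attains it up to time $T$ must reproduce the singularity of $k$.
\end{itemize}

\end{document}
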